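\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage{booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\Ca}{\mathcal C_{\rm aff}}
\newcommand{\Cm}{\mathcal C_{\rm mar}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\CV}{\mathcal{CV}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbf E}
\allowdisplaybreaks

\begin{document}

\title{Regret versus constraint violation in Byzantine multi-cluster games: Tight lower bounds and a cube-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
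\maketitle

\begin{abstract}
This paper determines how small the resilient regret and constraint violation of Liu, Wen, Chen and Hong can be made simultaneously in online multi-cluster games with $n$ agents, at most $b$ of them Byzantine. The games are strongly monotone, vary sublinearly in time, and have per-agent regularity constants independent of $n$. Suppose that every cluster allows the same Byzantine fraction $b/n\in(0,1/3)$ and that there is one affine coupled constraint. Then the optimal worst-case regret $\rho$ and violation $\nu$ per round obey the product law $\rho\nu=\Theta(b^3/n)$, until the larger of the two reaches order $\min\{b^2/\sqrt n,b\}$. Three thresholds follow as $n$ grows. The regret alone can vanish if and only if $b=o(n^{1/2})$. Both metrics can vanish if and only if $b=o(n^{1/3})$. The regret can vanish with $\nu=0$ if and only if $b=o(n^{1/4})$. In particular, no algorithm makes both metrics sublinear in time. The lower bounds hold for every algorithm, graph and horizon. The matching upper bounds are for complete broadcast networks: a gradient method attains the point $\rho\asymp\nu$, and an exponential-time method attains the whole curve.
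\end{abstract}

\section{Introduction}
In a multi-cluster game, agents cooperate within clusters, while the clusters compete and share constraints \cite{Yu}. Liu, Wen, Chen and Hong \cite{Liu} introduced an online stochastic version in which some agents are Byzantine. To avoid charging honest agents for the actions of attackers, they proposed a resilient regret and a resilient constraint violation, in which every Byzantine decision is replaced by its equilibrium value. Their main theorem asserts that their algorithm, DBROSA, makes both metrics sublinear in the horizon.

Results on optimization suggest that some loss must remain. The average of the honest costs cannot be minimized exactly unless the costs are redundant \cite{Su,Gupta}. The size of the remaining error under heterogeneous costs is well understood \cite{Karimireddy,Allouah,Shi,Ruan}, and resilient methods are available for variational inequalities \cite{Tupitsa}. Linear regret has been proved for a class of online aggregation rules \cite{Dong} and, in a different model, for cooperative Markov decision processes \cite{Sun}. For resource allocation, resilient primal-dual methods were developed in \cite{Turan}, and linear upper bounds on regret and violation were derived in \cite{Wang}.

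\begin{table*}[t]
\centering
\caption{Limits of Byzantine resilience in related problems}
\label{tab:comparison}
\begin{tabular}{llcl}
\toprule
References & Problem type & Coupled constraint & Result\\
\midrule
\cite{Su,Gupta} & Optimization & No & Exact solution needs redundancy\\
\cite{Karimireddy,Allouah,Shi,Ruan} & Optimization & No & Tight non-vanishing error\\
\cite{Dong} & Online optimization & No & Linear regret for a class of rules\\
\cite{Wang} & Online resource allocation & Yes & Linear upper bounds\\
\cite{Liu} & Online multi-cluster games & Yes & Sublinear bounds asserted\\
This paper & Online multi-cluster games & Yes & Tight regret--violation trade-off in $n$ and $b$\\
\bottomrule
\end{tabular}
\end{table*}

These results do not determine which pairs of regret and violation are attainable in the model of \cite{Liu}. There, the honest agents must leave the right share of a resource to agents whose identities and equilibrium shares are both unknown. An error in this share has a first-order effect on the metrics, whereas the loss near an unconstrained optimum is of second order. The honest agents also have an advantage: a decision counts only when its owner is honest, so it can be tuned to that event. The balance between these two effects decides the answer. The contributions are the following.

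\begin{itemize}
\item[1)] Let cluster $i$ have $n_i$ agents, at most $b_i<n_i/3$ of them Byzantine, and put $\Gamma=(\sum_ib_i)^{1/2}(\sum_ib_i^2/n_i)^{1/2}$. Time-invariant games with one affine constraint are constructed on which every algorithm has regret or violation of order at least $\Gamma$ per round. Within an explicit range, reducing one metric by a factor $s$ increases the other by the same factor. It follows that \cite[Theorem 3]{Liu} does not hold as stated.
\item[2)] On complete broadcast networks, these bounds are attained up to constants for all uniformly regular games of sublinear variation. The value $\Gamma$ is tight for arbitrary cluster sizes. For equal Byzantine fractions, the whole attainable region is determined in three cases: one affine constraint, general convex constraints, and constraints with a wide feasibility margin.
\item[3)] For equal fractions, both metrics can vanish in large games exactly when $b=o(n^{1/3})$. Thus even a Byzantine fraction tending to zero need not be harmless for these system-wide metrics.
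\end{itemize}

Table \ref{tab:comparison} places these results beside earlier ones. Section \ref{sec:model} fixes the model, and Section \ref{sec:dev} describes the hard games and the algorithms. Section \ref{sec:main} states the results, Section \ref{sec:ex} works through examples, and Section \ref{sec:end} lists what remains open.

{\bf Notations}. Write $[n]=\{1,\dots,n\}$. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. For $x=col(x_j)_{j\in[n]}$ with blocks $x_j\in\mathbb R^d$, let $\|x\|_1=\sum_j\|x_j\|$, and let $x_{\mathcal S}$ collect the blocks in $\mathcal S$. The indicator vector of $\mathcal S$ is $\bm 1_{\mathcal S}$. The symbols $[\cdot]_+$ and $P_\Xi[\cdot]$ denote the componentwise positive part and the projection onto $\Xi$.

\section{Problem Formulation}\label{sec:model}
The game and the metrics are those of \cite{Liu}, with agents labeled by a single index.

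\subsection{Graph Structure}
The agents $[n]$ are partitioned into clusters $\cV_1,\dots,\cV_N$ of sizes $n_i$. A set $\cB\subseteq[n]$ is \emph{admissible} if $|\cB\cap\cV_i|\le b_i$ for all $i$. The budgets $b_i$ are known, and $b=\sum_ib_i$. The Byzantine agents form a fixed, unknown admissible set $\cB$. Write $\cH=[n]\setminus\cB$ and $\cH_i=\cH\cap\cV_i$.

\begin{assumption}\label{as:budget}\rm
$b\ge1$, and $n_i>3b_i$ for all $i$.
\end{assumption}

The second inequality is also required by the graph condition of \cite{Liu}; see \cite{Vaidya}. An algorithm is any rule, possibly randomized, by which each agent chooses decisions and messages from what it has observed. The lower bounds allow any graph and unlimited messages. The upper bounds use a \emph{broadcast network}: the graph is complete, and each agent, Byzantine or not, sends the same message to all others.

\subsection{Stochastic Online Multi-cluster Games}
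In round $t$, agent $j$ chooses $x_{j,t}\in\Omega_j\subseteq\mathbb R^d$. It then learns its expected local cost $f_{j,t}:\mathbb R^{nd}\to\mathbb R$ and the expected constraint function $G_t:\mathbb R^{nd}\to\mathbb R^m$. This agrees with \cite{Liu}, where the random functions and their distributions are both disclosed. Let $\Omega=\prod_j\Omega_j$ and
\[
F_{i,t}=\frac1{|\cH_i|}\sum_{j\in\cH_i}f_{j,t},\qquad
\F_t=col(\nabla_{x_j}F_{i,t})_{i\in[N],\,j\in\cV_i},\qquad
\Xi_t=\{x\in\Omega:G_t(x)\le\bm 0\}.
\]
Fix constants $R\ge2$, $K\ge3$, $\ell\ge3$, $\sigma\in(0,1]$ and $\chi\in(0,1/3]$. The letter $C$ and the symbol $\Theta$ hide factors depending only on these five constants.

\begin{assumption}\label{as:reg}\rm
For every $t$, the following hold on $\Omega$.
\begin{itemize}
\item[(i)] Each $\Omega_j$ is compact, convex and contained in the ball of radius $R$. The function $G_t$ is convex and continuously differentiable, satisfies Slater's condition, and has $\|\nabla_{x_j}G_t\|\le K$ for all $j$.
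\item[(ii)] For $j\in\cH_i$, the cost $f_{j,t}$ is convex and continuously differentiable in $x_{\cV_i}$, and $\|\nabla_{x_{j'}}f_{j,t}\|\le K$ for all $j'\in\cV_i$.
\item[(iii)] The pseudogradient $\F_t$ is $\sigma$-strongly monotone and $\ell$-Lipschitz.
\end{itemize}
\end{assumption}

As in \cite[Assumption 5]{Liu}, the gradient bounds concern one agent's decision at a time. Function values and full gradients may grow with $n$, as they do for the constraint $\sum_jx_j\le0$. By \cite{Facchinei}, there is a unique variational equilibrium $x_t^*\in\Xi_t$, characterized by
\begin{equation}\label{eq:vi}
\langle\F_t(x_t^*),x-x_t^*\rangle\ge0\quad\text{for all }x\in\Xi_t.
\end{equation}
Define
\[
\phi_t=\|x_{t+1}^*-x_t^*\|_1,\qquad
V_t=\sup_\Omega\|\F_{t+1}-\F_t\|+\sup_\Omega\|G_{t+1}-G_t\|,
\]
and let $\Phi(T)=\sum_{t\le T}\phi_t$ and $V(T)=\sum_{t\le T}V_t$.

\begin{assumption}\label{as:var}\rm
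$\Phi(T)+V(T)=o(T)$.
\end{assumption}

Unlike the gradient variation of \cite{Liu}, $V(T)$ takes suprema inside the sum and includes the constraint. The games in the lower bounds do not vary at all.

Let $\cC$ be the class of games satisfying Assumptions \ref{as:reg} and \ref{as:var}, with any $d$ and $m$. The subclass $\Ca$ has $m=1$ and affine $G_t$. The subclass $\Cm$ has a wide margin: for every $t$ there is $x_t^\circ\in\Omega$ such that $G_t(x)\le-\chi n\bm 1$ whenever $x\in\Omega$ differs from $x_t^\circ$ in at most $b$ blocks.

\subsection{Performance Metrics}
For $x\in\Omega$, put
\[
r_t(x)=\sum_{i=1}^N\sum_{j\in\cH_i}\big(F_{i,t}(x_j,x^*_{-j,t})-F_{i,t}(x_t^*)\big),\qquad
v_t(x)=\big\|[G_t(x_\cH,x^*_{\cB,t})]_+\big\|.
\]
The metrics of \cite{Liu} are $\Reg_\cH(T)=\sum_{t\le T}r_t(x_t)$ and $\CV_\cH(T)=\sum_{t\le T}v_t(x_t)$. For an algorithm and a class of games, define
\[
\rho=\sup\,\limsup_{T\to\infty}\frac{\E[\Reg_\cH(T)]}T,\qquad
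\nu=\sup\,\limsup_{T\to\infty}\frac{\E[\CV_\cH(T)]}T.
\]
The suprema range over games in the class, admissible sets and Byzantine behaviors. The results are expressed through
\begin{equation}\label{eq:par}
D^2=\sum_{i=1}^N\frac{b_i^2}{n_i},\qquad
\Gamma=\sqrt b\,D,\qquad
Q=\min\Big\{b,\min_{i:b_i>0}\frac{n_i}{b_i}\Big\},\qquad
\bar Q=\min\Big\{b,\frac b{D^2}\Big\}.
\end{equation}
One has $D^2\le\Gamma$ and $1\le Q\le\bar Q$. Moreover, $Q=\bar Q$ whenever the nonzero fractions $b_i/n_i$ are equal.

\section{Game Construction and Algorithm Development}\label{sec:dev}

\subsection{Indistinguishable Byzantine Sets}
The hard games use two kinds of agents. The decisions of the \emph{suspects} enter the constraint, and the costs of the \emph{levers} shift the equilibrium. Fix an integer $q$ with $q=2$ or $3\le q\le Q/2$. Then $qb_i\le n_i$ for all $i$, and hence $D^2\le b/q$. In cluster $i$, set aside $b_i$ disjoint cells of $q$ numbered agents each. For $k\in[q]$, define suspects $\cU_k$, levers $\cL_k$ and a Byzantine set $\cB_k$ as follows.

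\begin{itemize}
\item If $q=2$, let $\cU_k$ contain the $k$th agent of every cell, and let $\cL_k=\cB_k=\cU_{3-k}$. Put $h=b$ and $l_i=b_i$.
\item If $q\ge3$, put $h=\lfloor b/(2q)\rfloor\ge1$. Declare $qh$ cells to be suspect cells and the others lever cells, and let $l_i$ count the lever cells in cluster $i$. A uniformly random choice has $\E l_i\ge b_i/2$, so by Jensen's inequality some choice has $\sum_il_i^2/n_i\ge D^2/4$. Fix such a choice and split the suspect cells into $q$ batches of size $h$. Let $\cU_k$ contain the first agents of the cells in batch $k$, and let $\cL_k$ contain the $k$th agents of the lever cells. Let $\cB_k$ consist of $\cL_k$, all $\cU_{k'}$ with $k'\ne k$, and the second agents of the cells in batch $k$.
\end{itemize}

Write $\cU=\bigcup_k\cU_k$, $\cL=\bigcup_k\cL_k$ and $D_\cL^2=\sum_il_i^2/n_i$. In both cases $|\cU_k|=h$, $|\cL_k\cap\cV_i|=l_i$, and
\begin{equation}\label{eq:sets}
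h\ge\frac b{4q},\qquad D_\cL\ge\frac D2,\qquad |\cB_k\cap\cV_i|=b_i,\qquad
\cB_k\cap\cU=\cU\setminus\cU_k,\qquad \cB_k\cap\cL=\cL_k.
\end{equation}
No agent belongs to all of $\cB_1,\dots,\cB_q$. Finally, let $\cB_0=\emptyset$.

\subsection{Coupling Decision Variables}
The levers can change a partial derivative in cluster $i$ only by order $b_i/n_i$. The following coupling collects these small changes from many coordinates and concentrates them on the $h$ honest suspects.

If $l_i>0$, then $M_i=|\cV_i\setminus\cU|\ge\max\{q,n_i/3\}$. Take $q$ vectors of the orthonormal discrete cosine basis on these $M_i$ coordinates. Their entries are at most $\sqrt{2/M_i}$ in absolute value. Multiply them by $l_i/(D_\cL\sqrt{n_i})$, concatenate over clusters, and fill the other coordinates with zeros. This gives orthonormal vectors $w^1,\dots,w^q\in\mathbb R^n$ that vanish on $\cU$ and satisfy
\begin{equation}\label{eq:flat}
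|w_j^k|\le\frac{\sqrt6\,l_i}{n_iD_\cL}\le\frac{5l_i}{n_iD},\qquad j\in\cV_i.
\end{equation}
Let $u^k=\bm 1_{\cU_k}/\sqrt h$. The $2q$ vectors $u^k,w^k$ are orthonormal. Their centered versions are
\[
\hat u^k=u^k-\frac1q\sum_{k'=1}^qu^{k'},\qquad \hat w^k=w^k-\frac1q\sum_{k'=1}^qw^{k'},\qquad \hat u^0=\hat w^0=\bm 0.
\]

Let $a=D/30$ or $a=-D/30$. Let $\psi$ be the Huber function with $\psi(0)=0$ whose derivative is the projection onto $[-|a|,|a|]$. Take $d=m=1$, $\Omega_j=[-1,1]$, and the time-invariant deterministic functions
\begin{equation}\label{eq:game}
\begin{aligned}
G(x)&=\sum_{j\in\cU}x_j,\qquad
J(x)=\frac12\|x\|^2-\sum_{j\in\cU}x_j+\sum_{k=1}^q\psi\big(\langle u^k-w^k,x\rangle\big),\\
f_j(x)&=\begin{cases}
J(x)+\dfrac{3a(n_i-b_i)}{l_i}\langle\hat w^k_{\cV_i},x_{\cV_i}\rangle,&j\in\cL_k\cap\cV_i,\\[1ex]
J(x),&j\notin\cL.
\end{cases}
\end{aligned}
\end{equation}
Each Byzantine agent simply runs the prescribed algorithm with its cost $f_j$. This attack is the standard one in lower bounds for optimization \cite{Su,Karimireddy}.

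\subsection{Clipped Pseudogradient Iteration}
When equal bounds on the two metrics are wanted, the usual projected iteration with clipped reports is sufficient.

\begin{algorithm}
\caption{Clipped pseudogradient iteration, for honest $j\in\cV_i$}\label{alg:one}
\textbf{Initialize:} a common $x_1\in\Omega$ and $\gamma=\sigma/\ell^2$.

\textbf{for} $t=1,2,\dots$ \textbf{do}
\begin{enumerate}
\item Play block $j$ of $x_t$, and broadcast $\nabla_{x_{\cV_i}}f_{j,t}(x_t)$.
\item Project each block of each report onto the ball of radius $K$. Treat missing reports as zero. Average within each cluster, and stack the averages into $\hat\F_t$.
\item Set $x_{t+1}=P_{\Xi_t}[x_t-\gamma\hat\F_t]$.
\end{enumerate}
\textbf{end for}
\end{algorithm}

\subsection{Compensation Across Candidate Equilibria}
To favor one metric, the agents broadcast their entire cost functions. An admissible set $\cB$ is a \emph{candidate} if the costs reported from outside $\cB$, together with $G_t$, satisfy Assumption \ref{as:reg}. The family $\cW$ of candidates contains the true Byzantine set. Enumerating subsets in this way follows \cite{Gupta}.

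For $\cB\in\cW$, let $\F^\cB$, $x^\cB$, $r^\cB$ and $v^\cB$ be the pseudogradient, equilibrium and one-round metrics of the corresponding game. Let $\mathcal X$ be the convex hull of the points $x^\cB$, and put $\delta=3KD/\sigma$. For $s\in[1,\infty]$, define
\begin{equation}\label{eq:K}
\begin{aligned}
\Lambda_s&=\min\big\{s\sqrt b\,\delta,\ \sqrt{2b}\,\delta+2b\min\{\delta,2R\}\big\},\\
\cK_s&=\{x\in\Omega:\|x-\bar x\|_1\le\Lambda_s\text{ for some }\bar x\in\mathcal X\}.
\end{aligned}
\end{equation}
The set $\cK_s$ is compact and convex. Membership in it controls one metric, and Algorithm \ref{alg:two} optimizes the other.

\begin{algorithm}
\caption{Compensated equilibrium seeking, for honest $j$}\label{alg:two}
\textbf{Input:} a mode, $s\in[1,\infty]$, a common $x_1\in\Omega$, and a common tie-breaking rule.

\textbf{for} $t=1,2,\dots$ \textbf{do}
\begin{enumerate}
\item Play block $j$ of $x_t$, broadcast $f_{j,t}$, and compute $\cW$ and $\cK_s$.
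\item Choose $x_{t+1}$ according to the mode.
\begin{itemize}
\item \emph{Regret mode:} minimize $\max_{\cB\in\cW}r^\cB(x)$ over $\cK_s$.
\item \emph{Violation mode} (for $\Ca$): minimize $\max_{\cB\in\cW}G_t(x_{[n]\setminus\cB},x^\cB_\cB)$ over $\cK_s$.
\item \emph{Margin mode} (for $\Cm$): take $(1-\tau)\bar x+\tau x_t^\circ$, where $\bar x\in\mathcal X$ and $\tau=\min\{1,K\sqrt b\,\delta/(\chi n)\}$.
\end{itemize}
\end{enumerate}
\textbf{end for}
\end{algorithm}

In both algorithms, all honest agents compute the same vector $x_{t+1}$. Algorithm \ref{alg:two} examines exponentially many sets. Its purpose is to show that the lower bounds cannot be raised.

\section{Main Results}\label{sec:main}
Assumption \ref{as:budget} is in force throughout. The first lemma identifies the equilibria of the hard games.

\begin{lemma}\label{lem:game}\rm
For $k\in\{0,\dots,q\}$, the game \eqref{eq:game} with Byzantine set $\cB_k$ belongs to $\Ca$. Its equilibrium is $x^k=a(\hat u^k+2\hat w^k)$. At this point, $G=0$ and the pseudogradient equals $-\nabla G$.
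\end{lemma}
{\bf Proof.} See Appendix A.\hfill$\blacksquare$

Write $\Reg_k$ and $\CV_k$ for the metrics at horizon $T$ when the Byzantine set is $\cB_k$. The index $0$ thus refers to a run without attackers.

\begin{theorem}\label{thm:lower}\rm
Let $q=2$ or $3\le q\le Q/2$. The following hold for every graph, algorithm and $T\ge1$.
\begin{itemize}
\item[(a)] In the game \eqref{eq:game} with $a>0$, and also in a variant belonging to $\Ca\cap\Cm$,
\[
\E\Big[\CV_0+\sum_{k=1}^q\Reg_k\Big]\ge\frac{\sqrt q\,\Gamma T}{120}.
\]
\item[(b)] In the game \eqref{eq:game} with $a<0$,
\[
\E\Big[\Reg_0+\sum_{k=1}^q\CV_k\Big]\ge\frac{\sqrt q\,\Gamma T}{120}.
\]
\item[(c)] For $q=2$, a variant in $\cC$ with two affine constraints has $\E[\CV_0+\CV_1+\CV_2]\ge\Gamma T/60$.
\item[(d)] For $q=2$, a variant in $\Ca\cap\Cm$ with an inactive constraint has $\E[\Reg_1+\Reg_2]\ge D^2T/200$.
\end{itemize}
\end{theorem}
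{\bf Proof.} See Appendix B.\hfill$\blacksquare$

Part (d) is the familiar two-point argument \cite{Karimireddy,Allouah} in the present normalization. It is included to complete the attainable region.

\begin{remark}\rm
On a complete graph with $n_i>4b_i$, the games \eqref{eq:game} satisfy Assumptions 1--8 and the degree condition of \cite{Liu}. Here Lipschitz continuity of the costs is read on bounded sets, as it must be for the quadratic example of that paper. The initial point $-\bm 1$ meets its feasibility requirement for every $\cB_k$. Hence \cite[Theorem 3]{Liu} fails, and no choice of step sizes restores it. One gap is in the proof of \cite[Lemma 3]{Liu}: the factor $v_{\mathcal G}$ there is a $T$th root, so $1/(1-v_{\mathcal G})$ is in general of order $T$.
\end{remark}

The upper bounds rest on three lemmas.

\begin{lemma}\label{lem:basic}\rm
Under Assumption \ref{as:reg}, $r_t$ is convex, and $r_t$ and $v_t$ are $K$-Lipschitz for $\|\cdot\|_1$. For $x\in\Xi_t$,
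\begin{equation}\label{eq:basic}
r_t(x)\le\langle\F_t(x_t^*),x-x_t^*\rangle+K\sqrt b\,\|x-x_t^*\|+\frac\ell2\|x-x_t^*\|^2,\qquad
v_t(x)\le K\sqrt b\,\|x-x_t^*\|.
\end{equation}
With $Z(T)=n(1+\Phi(T)+V(T))$, every sequence in $\Omega$ satisfies
\begin{equation}\label{eq:shift}
\Reg_\cH(T)\le\sum_{t<T}r_t(x_{t+1})+CZ(T),\qquad
\CV_\cH(T)\le\sum_{t<T}v_t(x_{t+1})+CZ(T).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:close}\rm
For all candidates $\cB,\cB'\in\cW$,
\[
\sup_\Omega\|\F^\cB-\F^{\cB'}\|\le\sigma\delta,\qquad
\|x^\cB-x^{\cB'}\|\le\delta,\qquad
\langle\F^\cB(x^\cB),x^{\cB'}-x^\cB\rangle\le\sigma\delta^2.
\]
\end{lemma}

The third lemma explains the product law. An agent that plays its mean equilibrium decision conditioned on its own honesty makes no first-order error on average. This may require a large displacement when the agent is rarely honest, and the parameter $s$ decides which agents make it.

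\begin{lemma}\label{lem:comp}\rm
Let $\cB$ be a random element of $\cW$ with any distribution. Put $p_j=\Pr(j\notin\cB)$, $\bar x=\E x^\cB$ and $\tilde x_j=\E[x_j^\cB\mid j\notin\cB]$, with $\tilde x_j=\bar x_j$ if $p_j=0$. For $s\in[1,\infty]$, let $x_j=\tilde x_j$ if $p_j\ge s^{-2}$, and let $x_j=\bar x_j$ otherwise. Then
\[
x\in\cK_s,\qquad
\sum_jp_j\|x_j-\tilde x_j\|\le\frac{\sqrt b\,\delta}s,\qquad
\E\sum_{j\notin\cB}\|x_j-x_j^\cB\|^2\le\delta^2.
\]
\end{lemma}
{\bf Proof.} Lemmas \ref{lem:basic}--\ref{lem:comp} are proved in Appendix C.\hfill$\blacksquare$

\begin{theorem}\label{thm:upper}\rm
On a broadcast network, for every Byzantine behavior and every $T$,
\[
\Reg_\cH(T)\le C\big(\rho_*T+Z(T)\big),\qquad \CV_\cH(T)\le C\big(\nu_*T+Z(T)\big),
\]
where $s\in[1,\infty]$ is arbitrary and $(\rho_*,\nu_*)$ is given by the following table.
\begin{center}
\begin{tabular}{llll}
\toprule
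Method & Class & $\rho_*$ & $\nu_*$\\
\midrule
Algorithm \ref{alg:one} & $\cC$ & $\Gamma$ & $\Gamma$\\
Algorithm \ref{alg:two}, regret mode & $\cC$ & $D^2+\Gamma/s$ & $\Gamma\min\{s,\bar Q^{1/2}\}$\\
Algorithm \ref{alg:two}, violation mode & $\Ca$ & $\Gamma\min\{s,\bar Q^{1/2}\}$ & $\Gamma/s$\\
Algorithm \ref{alg:two}, margin mode & $\Cm$ & $\Gamma$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}
{\bf Proof.} See Appendix D.\hfill$\blacksquare$

To combine the two theorems, associate with the classes $\Cm$, $\Ca$ and $\cC$ the regions
\begin{align*}
\mathcal A_{\rm mar}&=\{(\alpha,\beta):\alpha\ge D^2,\ \beta\ge0,\ s\alpha+\beta/s\ge\Gamma\text{ for all }s\in[1,\sqrt Q]\},\\
\mathcal A_{\rm aff}&=\{(\alpha,\beta)\in\mathcal A_{\rm mar}:\alpha/s+s\beta\ge\Gamma\text{ for all }s\in[1,\sqrt Q]\},\\
\mathcal A&=\{(\alpha,\beta)\in\mathcal A_{\rm mar}:\beta\ge\Gamma\}.
\end{align*}

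\begin{theorem}\label{thm:region}\rm
Consider one of the three classes and its region.
\begin{itemize}
\item[(a)] For every graph and algorithm, $(400\rho,400\nu)$ lies in the region.
\item[(b)] Let $(\alpha,\beta)$ lie in the region, and suppose that $Q=\bar Q$ or $1/Q\le\beta/\alpha\le Q$. On a broadcast network, some algorithm has $\rho\le C\alpha$ and $\nu\le C\beta$.
\end{itemize}
In particular, for all cluster sizes and budgets, the optimal value of $\max\{\rho,\nu\}$ on a broadcast network is $\Theta(\Gamma)$ in each class.
\end{theorem}
{\bf Proof.} See Appendix E.\hfill$\blacksquare$

\begin{corollary}\label{cor}\rm
Consider broadcast networks with $b_i/n_i=b/n$ for all $i$.
\begin{itemize}
\item[(a)] In each class, the optimal $\rho$ is $\Theta(b^2/n)$. It tends to zero if and only if $b=o(n^{1/2})$.
\item[(b)] In each class, the optimal $\max\{\rho,\nu\}$ is $\Theta(b^{3/2}/\sqrt n)$. It tends to zero if and only if $b=o(n^{1/3})$.
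\item[(c)] In $\Ca$, the optimal $\rho$ subject to $\nu=0$ is $\Theta(\min\{b^2/\sqrt n,b\})$. It tends to zero if and only if $b=o(n^{1/4})$. In $\Cm$ this optimum is $\Theta(b^{3/2}/\sqrt n)$, and in $\cC$ no algorithm has $\nu=0$.
\item[(d)] In $\Ca$, every algorithm satisfies
\[
\rho\nu\ge\frac{b^3}{800^2\,n}\qquad\text{or}\qquad
\max\{\rho,\nu\}\ge\frac1{800}\min\Big\{\frac{b^2}{\sqrt n},b\Big\}.
\]
Conversely, for every $s\in[Q^{-1/2},Q^{1/2}]$, some algorithm has $\rho\le C\Gamma/s$ and $\nu\le C\Gamma s$.
\end{itemize}
\end{corollary}
{\bf Proof.} Here $D^2=b^2/n$, $\Gamma^2=b^3/n$ and $Q=\bar Q=\min\{b,n/b\}$, so $\Gamma\sqrt Q=\min\{b^2/\sqrt n,b\}$. Substitute these values in Theorems \ref{thm:upper} and \ref{thm:region}. For (c), use $s=\sqrt Q$ in the lower bound and $s=\infty$ in the upper bound. For (d), evaluate $s\rho+\nu/s\ge\Gamma/400$ at the point of $[Q^{-1/2},Q^{1/2}]$ nearest to $\sqrt{\nu/\rho}$. The converse in (d) uses $D^2\le\Gamma/\sqrt Q$.\hfill$\blacksquare$

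\begin{remark}\rm
Comparing only two Byzantine sets under one profile of reports cannot give the ends of this curve. With two candidates, $\tilde x$ and $\bar x$ in Lemma \ref{lem:comp} differ in at most $2b$ blocks, and $\|\tilde x-\bar x\|_1\le\sqrt{2b}\,\delta$. The proof of Theorem \ref{thm:upper} then gives, for one affine constraint, a decision with zero violation and regret at most $C\Gamma$ against both. The larger cost $\Gamma\sqrt Q$ comes from many candidates that shift the equilibrium in nearly orthogonal directions.
\end{remark}

\section{Numerical Examples}\label{sec:ex}
The values below are obtained from the formulas, without simulation.

\subsection{A Small-Scale Game}
Take one cluster with $n=5$ and $b=1$, decisions in $[-1,1]$, and the constraint $x_1+x_2\le0$. With $J_0(x)=\frac12\|x\|^2-x_1-x_2$, let
\[
f_1=J_0-(x_1-x_2),\qquad f_2=J_0+(x_1-x_2),\qquad f_3=f_4=f_5=J_0.
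\]
If agent 2 is Byzantine, the equilibrium is $(\frac14,-\frac14,0,0,0)$ and $r_t(x)\ge\frac14-x_1$. If agent 1 is Byzantine, then $r_t(x)\ge\frac14-x_2$ by symmetry. If nobody is Byzantine, then $v_t(x)\ge x_1+x_2$. The three bounds sum to $\frac12$, so every algorithm has expected regret or violation at least $T/6$ in one of the three cases. With $n$ agents this example gives only order $T/n$. The coupling in \eqref{eq:game} raises this to the optimal order $T/\sqrt n$.

\subsection{Large-Scale Games}
For equal fractions and one affine constraint, Corollary \ref{cor} gives the following orders.
\begin{center}
\begin{tabular}{lccc}
\toprule
$b$ & Optimal $\rho$ & Optimal $\max\{\rho,\nu\}$ & Optimal $\rho$ with $\nu=0$\\
\midrule
$n^{1/5}$ & $n^{-3/5}$ & $n^{-1/5}$ & $n^{-1/10}$\\
$n^{3/10}$ & $n^{-2/5}$ & $n^{-1/20}$ & $n^{1/10}$\\
$n^{2/5}$ & $n^{-1/5}$ & $n^{1/10}$ & $n^{3/10}$\\
\bottomrule
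\end{tabular}
\end{center}

Attacks on unequal clusters can reinforce each other. A cluster with $(n_1,b_1)=(4,1)$ has $\Gamma=1/2$ on its own. A cluster with $(n_2,b_2)=(k^4,k)$, $k\ge2$, has $\Gamma=k^{-1/2}$. A game containing both has $\Gamma\ge\sqrt k/2$. The small cluster supplies the uncertainty about the equilibrium, and the large one supplies the Byzantine decisions through which it enters the constraint.

\section{Conclusion}\label{sec:end}
The resilient metrics of \cite{Liu} cannot both be sublinear. For uniformly regular, slowly varying games on broadcast networks, their best common rate per round has order $\Gamma$. When the Byzantine fractions are equal, the full trade-off has been determined up to constants. Three questions are left open: the ends of the curve when $Q\ll\bar Q$, efficient algorithms away from the point $\rho\asymp\nu$, and the additional loss on sparse graphs.

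\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:game}}
Since $\sum_{k=1}^q\hat w^k=\bm 0$, the linear terms of all levers in a cluster sum to zero. For $k\ge1$, \eqref{eq:sets} shows that cluster $i$ has $n_i-b_i$ honest agents and that exactly the levers in $\cL_k$ are Byzantine. Also, $\hat w^k$ vanishes on clusters with $l_i=0$. Thus, for every $k\in\{0,\dots,q\}$,
\[
F_i(x)=J(x)-3a\langle\hat w^k_{\cV_i},x_{\cV_i}\rangle,\qquad \F^k=\nabla J-3a\hat w^k.
\]
The function $\psi$ is convex and has a $1$-Lipschitz derivative. The vectors $u^k-w^k$ are orthogonal with squared norm $2$. Hence all local costs are convex, and $\F^k$ is $1$-strongly monotone and $3$-Lipschitz.

From $D^2\le b/q$ and $h\ge b/(4q)$, one gets $|a|/\sqrt h\le1/15$. By \eqref{eq:flat}, $|\hat w_j^k|\le10l_i/(n_iD)$ for $j\in\cV_i$. On $\Omega$, the partial derivative of any local cost in a coordinate of $\cU$ is therefore at most $2+1/15$ in absolute value. In a coordinate of $\cV_i\setminus\cU$ it is at most
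\[
1+q|a|\frac{5l_i}{n_iD}+\frac{30|a|}D\le1+\frac16+1=\frac{13}6.
\]
The conditions on $G$ are immediate, with $-\bm 1$ as a Slater point. So the game lies in $\Ca$.

The coordinates of $x^k$ are bounded by $1/15$ on $\cU$ and by $2l_i/(3n_i)$ on $\cV_i\setminus\cU$. Hence $x^k\in\Omega$. Moreover, $G(x^k)=a\langle\bm 1_\cU,\hat u^k\rangle=0$.

Write $\hat u^k=\sum_{k'}c_{k'}u^{k'}$. Then $\hat w^k=\sum_{k'}c_{k'}w^{k'}$ and $|c_{k'}|\le1$. It follows that $\langle u^{k'}-w^{k'},x^k\rangle=-ac_{k'}$, which lies in the interval where $\psi'$ is the identity. Therefore
\[
\F^k(x^k)=a(\hat u^k+2\hat w^k)-\bm 1_\cU-a(\hat u^k-\hat w^k)-3a\hat w^k=-\bm 1_\cU.
\]
For feasible $x$, this gives $\langle\F^k(x^k),x-x^k\rangle=-G(x)\ge0$, which is \eqref{eq:vi}.\hfill$\blacksquare$

\subsection*{B. Proof of Theorem \ref{thm:lower}}
All $n$ agents run the algorithm on the same inputs whichever $\cB_k$ is Byzantine. The law of $(x_t)_t$ is therefore independent of $k$. It suffices to prove each inequality for one round and every $x\in\Omega$. Let $r^k$ and $v^k$ be the one-round metrics under $\cB_k$, and put
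\[
e_k=G(x_{[n]\setminus\cB_k},x^k_{\cB_k})=\sum_{j\notin\cB_k}\langle\nabla_{x_j}G,x_j-x_j^k\rangle.
\]
By convexity of the costs and Lemma \ref{lem:game},
\begin{equation}\label{eq:sign}
r^k(x)\ge-e_k,\qquad v^k(x)\ge e_k.
\end{equation}
By \eqref{eq:sets}, $e_0=\sum_{j\in\cU}x_j$ and $e_k=\sum_{j\in\cU_k}x_j-a\sqrt h(1-1/q)$ for $k\ge1$. The decisions cancel in the combination
\begin{equation}\label{eq:identity}
e_0-\sum_{k=1}^qe_k=a\sqrt h\,(q-1),
\end{equation}
and
\[
|a|\sqrt h\,(q-1)\ge\frac D{30}\sqrt{\frac b{4q}}\,\frac q2=\frac{\sqrt q\,\Gamma}{120}.
\]
For $a>0$, \eqref{eq:sign} and \eqref{eq:identity} give (a) for the game \eqref{eq:game}. For $a<0$, multiplying \eqref{eq:identity} by $-1$ gives (b).

For the variant in (a), give each agent a second coordinate $x_j'\in[-1,0]$. Add $\frac12\|x'\|^2-\sum_jx_j'$ to every cost, and add $\sum_jx_j'$ to $G$. Each block of a cost gradient has norm at most $((13/6)^2+4)^{1/2}<3$, and Assumption \ref{as:reg} still holds. Let $x^\circ$ have all coordinates equal to $-1$. Changing at most $b$ of its blocks leaves $G\le b-(n-b)\le-n/3$, so the game lies in $\Ca\cap\Cm$.

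At $(x^k,\bm 0)$, one again has $G=0$ and pseudogradient $-\nabla G$. This point is thus the equilibrium, and \eqref{eq:sign} holds. The right side of \eqref{eq:identity} gains the term
\[
\sum_j\big(1-|\{k\in[q]:j\notin\cB_k\}|\big)x_j'.
\]
It is nonnegative, because $x_j'\le0$ and no agent belongs to all of $\cB_1,\dots,\cB_q$. This completes (a).

For (c), add to \eqref{eq:game} the constraint $-\sum_{j\in\cU}x_j-\Gamma/180\le0$. Slater's condition still holds. The feasible set shrinks but contains each $x^k$, so the equilibria are unchanged. With $e_k$ defined by the first constraint, $v^k(x)\ge|e_k|-\Gamma/180$. Since $q=2$ and $h=b$, \eqref{eq:identity} gives $|e_0|+|e_1|+|e_2|\ge\Gamma/30$. Adding the three bounds proves (c).

For (d), replace $J$ by $\frac12\|x\|^2$ and $G$ by the constant $-n$. The equilibria under $\cB_1$ and $\cB_2$ are $y$ and $-y$, where $y=3a\hat w^1\in\Omega$. The support of $y$ avoids $\cU=\cB_1\cup\cB_2$. Hence
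\[
r^1(x)+r^2(x)\ge\frac12\sum_{j\notin\cU}\big((x_j-y_j)^2+(x_j+y_j)^2\big)\ge\|y\|^2=\frac{9a^2}2=\frac{D^2}{200}.
\]
\hfill$\blacksquare$

\subsection*{C. Proofs of Lemmas \ref{lem:basic}--\ref{lem:comp}}
\emph{Proof of Lemma \ref{lem:basic}.} Convexity and the Lipschitz bounds follow from Assumption \ref{as:reg}(i)--(ii). Put $g=\F_t(x_t^*)$. Smoothness in each block gives, for all $x\in\Omega$,
\begin{equation}\label{eq:taylor}
r_t(x)\le\sum_{j\in\cH}\Big(\langle g_j,x_j-x_{j,t}^*\rangle+\frac\ell2\|x_j-x_{j,t}^*\|^2\Big).
\end{equation}
The inner products omitted from this sum have total absolute value at most $K\sum_{j\in\cB}\|x_j-x^*_{j,t}\|\le K\sqrt b\,\|x-x_t^*\|$. The same quantity bounds $\|G_t(x_\cH,x^*_{\cB,t})-G_t(x)\|$. Since $G_t(x)\le\bm 0$ on $\Xi_t$, \eqref{eq:basic} follows.

The $j$th summand of $r_t(x)$ equals
\[
\int_0^1\big\langle\big[\F_t\big((1-\theta)x^*_{j,t}+\theta x_j,\ x^*_{-j,t}\big)\big]_j,\ x_j-x^*_{j,t}\big\rangle\,d\theta.
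\]
Replacing $t$ by $t+1$ changes it by at most $2R(V_t+\ell\phi_t)+K\|x^*_{j,t+1}-x^*_{j,t}\|$. Thus $|r_{t+1}(x)-r_t(x)|\le Cn(V_t+\phi_t)$. Similarly, $|v_{t+1}(x)-v_t(x)|\le V_t+K\phi_t$. Both $r_1$ and $v_1$ vanish at $x_1^*$, so they are at most $2KRn$ on $\Omega$. Summation gives \eqref{eq:shift}.\hfill$\blacksquare$

\emph{Proof of Lemma \ref{lem:close}.} The uniform distributions on $\cV_i\setminus\cB$ and $\cV_i\setminus\cB'$ have total variation distance at most $b_i/(n_i-b_i)\le3b_i/(2n_i)$. The gradient blocks being averaged have norm at most $K$. So each of the $n_i$ blocks of $\F^\cB-\F^{\cB'}$ in cluster $i$ has norm at most $3Kb_i/n_i$. Summing squares gives $\|\F^\cB-\F^{\cB'}\|\le3KD=\sigma\delta$.

Let $z=x^{\cB'}-x^\cB$. Strong monotonicity of $\F^\cB$ and \eqref{eq:vi} for $\cB'$ give
\[
\langle\F^\cB(x^\cB),z\rangle+\sigma\|z\|^2
\le\langle\F^\cB(x^{\cB'}),z\rangle
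\le\langle\F^\cB(x^{\cB'})-\F^{\cB'}(x^{\cB'}),z\rangle\le\sigma\delta\|z\|.
\]
The first term on the left is nonnegative by \eqref{eq:vi} for $\cB$. Both remaining claims follow.\hfill$\blacksquare$

\emph{Proof of Lemma \ref{lem:comp}.} Let $\eta_j^2=\E\|x_j^\cB-\bar x_j\|^2$. By Lemma \ref{lem:close}, $\sum_j\eta_j^2\le\delta^2$. Also $\sum_j(1-p_j)=\E|\cB|\le b$. Hence
\begin{equation}\label{eq:cs}
\sum_j\eta_j\sqrt{1-p_j}\le\sqrt b\,\delta.
\end{equation}
The next estimate is the bound on a conditional mean that is standard in robust estimation; see, e.g., \cite{Steinhardt}. With $I_j$ the indicator of $j\notin\cB$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cov}
p_j\|\tilde x_j-\bar x_j\|=\big\|\E[(I_j-p_j)(x_j^\cB-\bar x_j)]\big\|\le\eta_j\sqrt{p_j(1-p_j)}.
\end{equation}

If $s<\infty$ and $p_j\ge s^{-2}$, then \eqref{eq:cov} yields $\|x_j-\bar x_j\|\le s\eta_j\sqrt{1-p_j}$. The other blocks of $x-\bar x$ vanish, so $\|x-\bar x\|_1\le s\sqrt b\,\delta$. For any $s$, the same calculation shows that the blocks with $p_j\ge1/2$ contribute at most $\sqrt{2b}\,\delta$. There are at most $2b$ other blocks. In each of them, $x_j$ and $\bar x_j$ lie in the convex hull of $\{x_j^\cB:\cB\in\cW\}$, whose diameter is at most $\min\{\delta,2R\}$. Thus $\|x-\bar x\|_1\le\Lambda_s$. Since $\Omega$ is a product of convex sets, $x\in\cK_s$.

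In the second claim, only blocks with $p_j<s^{-2}$ contribute. By \eqref{eq:cov}, each contributes at most $\eta_j\sqrt{1-p_j}/s$, and \eqref{eq:cs} applies. Finally, a conditional mean minimizes the conditional squared error. So for either choice of $x_j$,
\[
\E[I_j\|x_j-x_j^\cB\|^2]\le\E[I_j\|\bar x_j-x_j^\cB\|^2]\le\eta_j^2.
\]
Summing over $j$ gives the third claim.\hfill$\blacksquare$

\subsection*{D. Proof of Theorem \ref{thm:upper}}
By \eqref{eq:shift}, it suffices to bound the sums of $r_t(x_{t+1})$ and $v_t(x_{t+1})$.

\emph{Algorithm \ref{alg:one}.} Clipping leaves honest reports unchanged. Each block of $\hat\F_t-\F_t(x_t)$ in cluster $i$ therefore has norm at most $2Kb_i/n_i$, and $\|\hat\F_t-\F_t(x_t)\|\le2KD$. Put $y_t=\|x_t-x_t^*\|$. The map $x\mapsto P_{\Xi_t}[x-\gamma\F_t(x)]$ fixes $x_t^*$ and is a contraction on $\Omega$ with factor $\vartheta=(1-\sigma^2/\ell^2)^{1/2}$. Hence
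\begin{equation}\label{eq:contr}
\|x_{t+1}-x_t^*\|\le\vartheta y_t+2\gamma KD.
\end{equation}
The optimality condition for the projection gives $\gamma\langle\hat\F_t,x_{t+1}-x_t^*\rangle\le\langle x_t-x_{t+1},x_{t+1}-x_t^*\rangle$. Consequently,
\[
\langle\F_t(x_t^*),x_{t+1}-x_t^*\rangle
\le\big(\ell y_t+2KD+\gamma^{-1}\|x_t-x_{t+1}\|\big)\|x_{t+1}-x_t^*\|\le C(y_t+D)^2.
\]
Since $x_{t+1}\in\Xi_t$, \eqref{eq:basic} bounds both $r_t(x_{t+1})$ and $v_t(x_{t+1})$ by $C(y_t+D)^2+C\sqrt b\,(y_t+D)$.

By \eqref{eq:contr}, $y_{t+1}\le\vartheta y_t+2\gamma KD+\phi_t$, and always $y_t\le2R\sqrt n$. Let $z_t=[y_t-2\gamma KD/(1-\vartheta)]_+$. Then $z_{t+1}\le\vartheta z_t+\phi_t$ and $z_t\le2R\sqrt n$, so $\sum_{t\le T}z_t\le C(\sqrt n+\Phi(T))$. Using $D^2\le\Gamma$, both one-round quantities are at most $C\Gamma+C\sqrt n\,z_t$. Summation proves the first row of the table.

\emph{Bounds valid throughout $\cK_s$.} Every $\bar x\in\mathcal X$ is feasible. By convexity, the last two bounds of Lemma \ref{lem:close} hold with $\bar x$ in place of $x^{\cB'}$. Applying \eqref{eq:basic} to the game of a candidate $\cB$ gives
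\begin{equation}\label{eq:hull}
r^\cB(\bar x)\le(\sigma+\ell/2)\delta^2+K\sqrt b\,\delta\le C\Gamma,\qquad v^\cB(\bar x)\le K\sqrt b\,\delta.
\end{equation}
Since $b\min\{D,1\}=\Gamma\bar Q^{1/2}$, one has $\Lambda_s\le C\Gamma\min\{s,\bar Q^{1/2}\}$. The Lipschitz bounds in Lemma \ref{lem:basic} now yield
\begin{equation}\label{eq:onK}
\max\{r^\cB(x),v^\cB(x)\}\le C\Gamma\min\{s,\bar Q^{1/2}\}\qquad\text{for all }x\in\cK_s,\ \cB\in\cW.
\end{equation}

The next two steps use the minimax theorem \cite{Sion} in the following form. For finitely many continuous convex functions $\varphi^\cB$ on a compact convex set $\cK$,
\[
\min_{x\in\cK}\max_\cB\varphi^\cB(x)=\max_\pi\min_{x\in\cK}\E_{\cB\sim\pi}\varphi^\cB(x),
\]
where $\pi$ ranges over probability distributions. Fix any $\pi$ on $\cW$, and let $x\in\cK_s$ be given by Lemma \ref{lem:comp}. For every fixed vector $g$ whose blocks have norm at most $K$,
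\begin{equation}\label{eq:lin}
\E\sum_{j\notin\cB}\langle g_j,x_j-x_j^\cB\rangle=\sum_jp_j\langle g_j,x_j-\tilde x_j\rangle\le\frac{K\sqrt b\,\delta}s.
\end{equation}

\emph{Regret mode.} Take $g=\F^{\cB'}(x^{\cB'})$ for one fixed candidate $\cB'$. By Lemma \ref{lem:close}, $\|\F^\cB(x^\cB)-g\|\le(\ell+\sigma)\delta$ for every candidate $\cB$. Combining \eqref{eq:taylor}, \eqref{eq:lin}, the Cauchy--Schwarz inequality and the third claim of Lemma \ref{lem:comp} gives
\[
\E r^\cB(x)\le\frac{K\sqrt b\,\delta}s+(\ell+\sigma)\delta^2+\frac\ell2\delta^2\le C\Big(\frac\Gamma s+D^2\Big).
\]
As $\pi$ was arbitrary, the minimax theorem gives the same bound for $\max_\cB r^\cB(x_{t+1})$. The violation is bounded by \eqref{eq:onK}. The true Byzantine set is a candidate, so the second row follows.

\emph{Violation mode.} Take $g=\nabla G_t$, which is constant. Since $G_t(x^\cB)\le0$, \eqref{eq:lin} gives
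\[
\E G_t(x_{[n]\setminus\cB},x^\cB_\cB)\le K\sqrt b\,\delta/s.
\]
The minimax theorem then gives $v_t(x_{t+1})\le K\sqrt b\,\delta/s$. The regret is bounded by \eqref{eq:onK}.

\emph{Margin mode.} For the true Byzantine set, the point at which the violation is evaluated is $(1-\tau)(\bar x_\cH,x^*_{\cB,t})+\tau(x^\circ_{\cH,t},x^*_{\cB,t})$. By convexity, \eqref{eq:hull} and the margin condition, every component of $G_t$ at this point is at most $(1-\tau)K\sqrt b\,\delta-\tau\chi n\le0$. Thus $v_t(x_{t+1})=0$. Finally, $r_t(x_{t+1})\le r_t(\bar x)+2KRn\tau\le C\Gamma$.\hfill$\blacksquare$

\subsection*{E. Proof of Theorem \ref{thm:region}}
(a) Theorem \ref{thm:lower}(d) gives $\rho\ge D^2/400>0$ in each class. Part (a) of that theorem gives $q\rho+\nu\ge\sqrt q\,\Gamma/120$ for every allowed $q$.

Let $s\in[1,\sqrt Q]$. If $s^2<2$, take $q=2$ to obtain $s^2\rho+\nu\ge(2\rho+\nu)/2\ge s\Gamma/240$. If $s^2\ge2$, take $q=\max\{2,\lfloor s^2/2\rfloor\}$. This value is allowed and satisfies $s^2/3\le q\le s^2$, so $s^2\rho+\nu\ge s\Gamma/(120\sqrt3)$. In both cases $s\rho+\nu/s\ge\Gamma/240$.

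In $\Ca$, Theorem \ref{thm:lower}(b) gives the same inequality with $\rho$ and $\nu$ exchanged. In $\cC$, Theorem \ref{thm:lower}(c) gives $\nu\ge\Gamma/180$.

(b) By Assumption \ref{as:var}, $Z(T)=o(T)$, so Theorem \ref{thm:upper} gives $\rho\le C\rho_*$ and $\nu\le C\nu_*$.

First suppose that $\beta\ge\alpha$, and let $s=\sqrt{\beta/\alpha}$. If $s\le\sqrt Q$, the defining inequality at $s$ gives $\alpha\ge\Gamma/(2s)$ and $\beta\ge\Gamma s/2$. Since also $\alpha\ge D^2$, the regret mode with this $s$ suffices. If $s>\sqrt Q$, then $Q=\bar Q$ by hypothesis, and the inequality at $\sqrt Q$ gives $\beta\ge\Gamma\sqrt Q/2$. The regret mode with parameter $\infty$ then suffices.

Now suppose that $\beta<\alpha$. In $\Ca$, the preceding argument applies with $\alpha$ and $\beta$ exchanged and with the violation mode. In $\Cm$, the inequality at $s=1$ gives $\alpha\ge\Gamma/2$, and the margin mode suffices. In $\cC$, one has $\alpha>\beta\ge\Gamma$, and Algorithm \ref{alg:one} suffices.

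The last assertion of the theorem follows from (a) at $s=1$ and the first row of Theorem \ref{thm:upper}.\hfill$\blacksquare$

\end{document}
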